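# The Price of a Small Unhedgeable Risk in Nonsmooth Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study indifference prices for a concave utility function which may have kinks, but is smooth and power-like near zero and infinity. The market is Brownian and incomplete. Its market price of risk is bounded, and is bounded away from zero near the horizon. We show that the dual optimizer is unique and prices every bounded claim to first order. For a bounded claim whose volatility is bounded and whose unhedgeable volatility converges at the horizon, the risk premium of $\varepsilon$ units is $O(\varepsilon/\sqrt{\log(1/\varepsilon)})$. When the Sharpe ratio is deterministic near the horizon and has a limit there, we find the exact coefficient of this rate and determine when it is positive. In that case risk aversion is of neither first nor second order.

**Keywords** Nonsmooth utility maximization · Convex duality · Indifference pricing · First order risk aversion

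**Mathematics Subject Classification (2020)** 91G10 · 93E20 · 49J52 · 60H30

**JEL Classification** D81 · G11 · G13

## 1 Introduction

Convex duality reduces utility maximization in an incomplete market to the search for a terminal wealth $X_*$ and a state price density $Y_*$ with $Y_*\in\partial U(X_*)$. For smooth and strictly concave $U$ each determines the other, see Kramkov and Schachermayer [12]. The dual optimizer also values claims which cannot be hedged. If it defines a martingale measure $\mathbb Q$, then $\varepsilon$ units of a bounded claim $B$ are worth $\varepsilon\mathbb E_{\mathbb Q}[B]$ to first order [6, 10]. Under further regularity the correction for risk is of order $\varepsilon^2$, see Henderson [9] and Kramkov and Sîrbu [13].

Deelstra, Pham and Touzi [7] and Bouchard, Touzi and Zeghal [5] extend the duality to nonsmooth utility functions, the latter with indifference valuation as an application. The link between the optimizers is then set valued. Westray and Zheng [18] show, against a conjecture of Ocone, that when $U$ has a linear section a wealth can satisfy this link and the budget equality without being attainable.

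We consider their selection problem from the other side. If $U$ has a kink at $k$, then typically $\mathbb P(X_*=k)>0$, and on this event $\partial U(X_*)$ is an interval. Which of its selections are dual optimizers? In [5], Remarks 3.8 and 4.2, uniqueness is obtained only outside this event. The answer decides how the agent values risk. If two martingale measures are optimal, some claims have a bid-ask spread proportional to $\varepsilon$. This is the first order risk aversion of Segal and Spivak [16]. One would expect it here, since an agent who keeps $X_*$ and adds an independent centred risk $\varepsilon B$ loses utility of order $\varepsilon$ on $\{X_*=k\}$.

We show that trading removes the first order effect, but in general only by a logarithm. We work in an incomplete Brownian market whose market price of risk $\theta$ is bounded, and bounded away from zero near the horizon. The utility function is smooth and power-like near $0$ and $\infty$, and otherwise any increasing concave function. Our first result is that the dual optimizer is unique and the risk premium of every bounded claim is $o(\varepsilon)$.

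Our main result gives the rate for regular claims (Definition 2.5). The premium is always $O(\varepsilon/\sqrt{\log(1/\varepsilon)})$. If $|\theta_t|$ is deterministic near the horizon and tends to $\vartheta$, then the indifference price is

$$\pi(\varepsilon)=\varepsilon\,\mathbb E_{\mathbb Q}[B]-\frac{\varepsilon}{\sqrt{2\log(1/\varepsilon)}}\left(\frac{\mathbb E[|\gamma_T|\,\Phi(Y_*)]}{\vartheta\,\mathbb E[Y_*]}+o(1)\right).\tag{1.1}$$

Here $\gamma_T$ is the unhedgeable volatility of $B$ at the horizon, and $\Phi$ is the value of a control problem which depends only on the one-sided slopes of $U$ at its kinks. The coefficient is positive exactly when, with positive probability, $X_*$ is a kink and $\gamma_T\neq0$. For a utility function with a kink this covers the standard example, a put on a non-traded asset in the Black–Scholes model.

The mechanism is as follows. By a leveraged bet the agent moves each small unhedged gain or loss to unlikely states in which wealth is away from the kink. With time $\tau$ remaining, such states have probability about $e^{-c/\tau}$. They can absorb an amount $\varepsilon$ until $\tau$ is of order $1/\log(1/\varepsilon)$. The risk which arrives later has size $\varepsilon\sqrt\tau$ and is costly to first order.

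It is known that background risk can smooth a kink, see Barberis, Huang and Thaler [2]. That argument needs wealth without an atom at the kink. Bian, Miao and Zheng [4] prove smoothness of the value function in wealth for nonsmooth utility and deterministic coefficients. Gaudenzi and Vellekoop [8] compute indifference prices for nonsmooth utility in discrete time. Larsen, Soner and Žitković [15] show that an unspanned endowment can make marginal prices non-unique even for smooth utility. We know of no earlier result with the rate in (1.1).

Section 2 sets out the model and the results. Section 3 treats the dual optimizer, Section 4 proves the general upper bounds, and Section 5 identifies the coefficient.

## 2 Nonsmooth Utility Maximization and the Main Results

Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of two independent finite dimensional Brownian motions $W$ and $W^\perp$. The bond price is constant and the stocks follow

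$$dS_t=\operatorname{diag}(S_t)\,\Sigma_t\,d\hat W_t,\qquad \hat W_t:=W_t+\int_0^t\theta_u\,du .$$

The invertible matrix $\Sigma$ and the vector $\theta$ are predictable and may depend on both Brownian motions. A *gains process* is a stochastic integral with respect to $\hat W$, and a *wealth process* is a constant plus a gains process. We put $Z:=\mathcal E(-\int\theta\,dW)$.

**Assumption 2.1** The process $\theta$ is bounded. There are constants $T_0\in[0,T)$ and $0<\theta_-\le\theta_+$ such that $\theta_-\le|\theta_t|\le\theta_+$ on $[T_0,T)$.

**Assumption 2.2** The function $U:(0,\infty)\to\mathbb R$ is concave and strictly increasing. Outside a compact subset of $(0,\infty)$ it is $C^2$ and $-vU''(v)/U'(v)$ lies between two positive constants.

We set $U(0):=U(0+)$ and $U:=-\infty$ on $(-\infty,0)$. We write $\partial U(v)=[D^+U(v),D^-U(v)]$ and call $v$ a *kink* if this is not a single point. Linear sections and infinitely many kinks are allowed.

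On logarithmic scales $D^+U$ is nonincreasing, with slope between two negative constants outside a compact set. Hence there are $a,C\ge1$ such that, whenever $z\in\partial U(v)$ and $z'\in\partial U(v')$,

$$\frac{v'}{v}\le C\Big(1\vee\frac z{z'}\Big)^a,\qquad \frac{z'}{z}\le C\Big(1\vee\frac v{v'}\Big)^a.\tag{2.1}$$

Let $\tilde U(z):=\sup_{v>0}\{U(v)-vz\}$ and $I:=-D^+\tilde U$. Recall that $z\in\partial U(v)$ if and only if $v\in-\partial\tilde U(z)$. By (2.1),

$$\tilde U(z)\le C(1+z^{-a}).\tag{2.2}$$

Fix $x>0$. Let $\mathcal X(x)$ consist of the nonnegative random variables dominated by the terminal value of a nonnegative wealth process starting at $x$. Let $\mathcal Y(y)$ consist of the $Y\ge0$ with $\mathbb E[XY]\le y$ for all $X\in\mathcal X(1)$. The primal and dual problems are

$$u(x):=\sup_{X\in\mathcal X(x)}\mathbb E[U(X)],\qquad w(x):=\inf_{y\ge0,\ Y\in\mathcal Y(y)}\big(\mathbb E[\tilde U(Y)]+xy\big).$$

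We use the case of [5], Theorem 3.2, in which there is no claim.

**Theorem 2.3** *Suppose that an equivalent local martingale measure exists. Let $U$ be nonconstant, concave and nondecreasing with $U(\infty)>0$, and let the domains of $U$ and $\tilde U$ have closure $\mathbb R_+$. Suppose that $w(x)<\infty$ and*

$$\limsup_{z\to0}\ \sup_{q\in\partial\tilde U(z)}|q|z/\tilde U(z)<\infty.$$

*Then $u(x)=w(x)$, and there are optimizers $X_*$ and $(y_*,Y_*)$ with*

$$X_*\in-\partial\tilde U(Y_*),\qquad \mathbb E[X_*Y_*]=xy_*.\tag{2.3}$$

This applies here after adding a constant to $U$. Indeed $Z_T$ has moments of all real orders, so $w(x)<\infty$ by (2.2). For small $z$ we have $\tilde U(z)\ge\tilde U(z)-\tilde U(2z)\ge zI(2z)$, and (2.1) gives the last hypothesis.

We fix one primal optimizer $X_*$. Since there is no duality gap, every dual optimizer satisfies (2.3) with this $X_*$. As $U$ is strictly increasing and $U'(0+)=\infty$, the quantities $X_*$, $Y_*$ and $y_*$ are strictly positive.

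For a bounded $\mathcal F_T$-measurable claim $B$, let $u(x';B)$ be the supremum of $\mathbb E[U(X_T+B)]$ over wealth processes which start at $x'$ and are bounded below. The indifference price of $\varepsilon>0$ units is

$$\pi(\varepsilon):=\sup\{\pi\in\mathbb R:\ u(x-\pi;\varepsilon B)\ge u(x)\}.$$

**Theorem 2.4** *Let Assumptions 2.1 and 2.2 hold.*

(i) *The dual optimizer $(y_*,Y_*)$ is unique, and $Y_*/y_*$ is the density of an equivalent local martingale measure $\mathbb Q$.*

(ii) *For every bounded claim $B$, the risk premium $\Pi(\varepsilon):=\varepsilon\mathbb E_{\mathbb Q}[B]-\pi(\varepsilon)$ is nonnegative and is $o(\varepsilon)$ as $\varepsilon\downarrow0$.*

A rate requires some control on how late the claim is revealed.

**Definition 2.5** A bounded claim $B$ is *regular* if

$$B=\mathbb E[B]+\int_0^T\varphi\,dW+\int_0^T\gamma\,dW^\perp,$$

where $\varphi,\gamma$ are bounded and predictable and $\gamma_t\to\gamma_T$ in probability as $t\uparrow T$.

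By the Clark–Ocone formula every bounded Lipschitz function of $(W_T,W_T^\perp)$ is regular. An example is a put on a non-traded geometric Brownian motion.

Let $G$ be the union of the interiors of the intervals $\partial U(k)$, where $k$ runs over the kinks. It is bounded and bounded away from zero. For $z\in G$ let $(z_-,z_+)$ be the interval containing $z$, and put

$$d(z):=\min\{\log(z/z_-),\ \log(z_+/z)\}.$$

Put $d:=0$ off $G$. Then $d$ is bounded and is $1$-Lipschitz in $\log z$. With $\beta$ a one dimensional Brownian motion, define

$$\Phi(z):=\sup\Big\{\mathbb E[M_s\beta_s]\ :\ M_0=z,\quad d(M_r)\ge\sqrt{s-r}\ \text{ for }0\le r\le s\Big\}.\tag{2.4}$$

The supremum is over $s\ge0$ and positive martingales $(M_r)_{r\le s}$ in the filtration of $\beta$. This is the objective of the martingale Benamou–Brenier problem [1], with a moving state constraint in place of a terminal law.

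Off $G$ we have $\Phi=0$. For $z\in G$ a feasible $M$ stays in $[z_-,z_+]$ and $s\le d(z)^2$, so

$$0<\Phi(z)\le d(z)\sqrt{(z-z_-)(z_+-z)}.\tag{2.5}$$

For the strict inequality take $s=d(z)^2/4$ and let $M-z$ be a small multiple of $\beta$ stopped on leaving $[-1,1]$.

The sharp upper bound uses one more assumption. It places no restriction on the market before $T_0$.

**Assumption 2.6** On $[T_0,T]$, either $|\theta|$ is deterministic, or $\theta$ is predictable for the filtration generated by $\mathcal F_{T_0}$ and $W$.

**Theorem 2.7** *Let Assumptions 2.1 and 2.2 hold and let $B$ be regular. Put $\Lambda:=\log(1/\varepsilon)$ and $K:=\mathbb E[|\gamma_T|\Phi(Y_*)]/y_*$.*

(i) *We have*

$$\frac K{\theta_+}\le\liminf_{\varepsilon\downarrow0}\frac{\sqrt{2\Lambda}}\varepsilon\,\Pi(\varepsilon)\le\limsup_{\varepsilon\downarrow0}\frac{\sqrt{2\Lambda}}\varepsilon\,\Pi(\varepsilon)<\infty .$$

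(ii) *If Assumption 2.6 also holds, the upper limit is at most $K/\theta_-$. Moreover $\mathbb P(X_*=k)>0$ for every kink $k$, and $K>0$ if and only if $\mathbb P(\gamma_T\ne0,\ X_*\text{ is a kink})>0$.*

**Corollary 2.8** *Let Assumptions 2.1 and 2.2 hold and let $B$ be regular. If $|\theta_t|$ is deterministic near $T$ and tends to $\vartheta$ as $t\uparrow T$, then (1.1) holds.*

The corollary follows by letting $T_0\uparrow T$, so that $\theta_\pm$ may be taken arbitrarily close to $\vartheta$.

From now on Assumptions 2.1 and 2.2 are in force and $\varepsilon$ is small. The letters $c,C$ denote positive constants independent of $\varepsilon$. The symbols $o$ and $O$ refer to $\varepsilon\downarrow0$ with all other parameters fixed.

## 3 The Dual Optimizer

We begin with integrability. The second half of the next proof adapts an argument of Kramkov and Weston [14], who treat smooth strictly concave utility.

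**Lemma 3.1** *Let $(y,Y_*)$ be a dual optimizer. Then $X_*=X_T$ for a positive wealth process $X$ with $X_0=x$, and $Y_*=Y_T$ for a process*

$$Y=y\,\mathcal E\Big(-\int\theta\,dW+\int\nu\,dW^\perp\Big).\tag{3.1}$$

*Both $Y$ and $XY$ are martingales, and for some $b\in(0,1]$,*

$$\mathbb E\big[Y_T^{1+b}+Y_T^{-b}+Y_TX_T^{-b}\big]<\infty.\tag{3.2}$$

*Proof* Write $\mathbb E[X_*Y_*|\mathcal F_t]=xy\,\mathcal E(\int H\,dW+\int\nu\,dW^\perp)_t$. Put $X:=x\,\mathcal E(\int(H+\theta)\,d\hat W)$ and define $Y$ by (3.1). Then $XY$ is this martingale, so $X_TY_T=X_*Y_*$.

We have $\mathbb E[X_TY_*]\le xy$ and $\mathbb E[X_*Y_T]\le xy$. Thus under the measure with density $X_*Y_*/(xy)$, both $X_T/X_*$ and its reciprocal have mean at most one. Hence $X_T=X_*$ and $Y_T=Y_*$.

Let $\rho\le T$ be a stopping time and put $\bar Y:=Y_T/Y_\rho$, $\bar Z:=Z_T/Z_\rho$. Split according to whether $\bar Y\le\bar Z/2$. Since $XZ$ and $Y$ are supermartingales, (2.1) gives

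$$X_\rho=\mathbb E[X_T\bar Y|\mathcal F_\rho]\le\tfrac12X_\rho+C\,I(Y_\rho)\,\mathbb E\big[\bar Y+(2/\bar Z)^a\,\big|\,\mathcal F_\rho\big].$$

So $X_\rho\le CI(Y_\rho)$. By (2.1) again, $1/\bar Y\le C(1\vee X_T/X_\rho)^a$. Therefore

$$\mathbb E[\bar Y^{-1/(2a)}|\mathcal F_\rho]\le C+C\,\mathbb E[\bar ZX_T/X_\rho|\mathcal F_\rho]^{1/2}\,\mathbb E[1/\bar Z|\mathcal F_\rho]^{1/2}\le C,$$

uniformly in $\rho$. This is a Muckenhoupt condition. A continuous stochastic exponential satisfying such a condition is the exponential of a BMO martingale, and so is a martingale bounded in $L^{1+b}$ for some $b>0$ ([11], Theorems 2.3, 2.4 and 3.1). Finally $1/X_T\le C(1\vee Y_T)^a$, so (3.2) holds after decreasing $b$. ∎

Let $\mathbf e:=\theta/|\theta|$, with a fixed unit vector where $\theta=0$. For $t<T$ and $\lambda>0$ consider the wealth process

$$R^{t,\lambda}:=\mathcal E\Big(-\lambda\int\mathbf 1_{(t,T]}\,\mathbf e\,d\hat W\Big).$$

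It is a leveraged short position opened at time $t$. It is a martingale under every equivalent local martingale measure, since $\hat W$ is then a Brownian motion. Under $\mathbb P$ it is an exponential martingale multiplied by $\exp(-\lambda\int_t^\cdot|\theta|\,du)$. Assumption 2.1 gives $\int_t^T|\theta|\,du\ge c(T-t)$ for all $t$, so

$$\mathbb E[R_T^{t,\lambda}|\mathcal F_t]\le e^{-c\lambda(T-t)}.\tag{3.3}$$

*Proof of Theorem 2.4 (i)* Let $D$ be the difference of the processes (3.1) for two dual optimizers. Both terminal values lie in $\partial U(X_*)$, so $|D_T|\le C$. For $t<T$,

$$|D_t|=\big|\mathbb E[D_TR_T^{t,\lambda}|\mathcal F_t]\big|\le Ce^{-c\lambda(T-t)}.$$

Letting $\lambda\to\infty$ gives $D_t=0$, and $D_T=0$ by continuity. The assertion about $\mathbb Q$ follows from Lemma 3.1. ∎

*Remark 3.2* It follows that a random variable valued in $\partial U(X_*)$ and satisfying the budget equality in (2.3) belongs to $\mathcal Y(y_*)$ only if it equals $Y_*$. This answers the dual form of the question in [18] for the present class of markets.

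Henceforth $y:=y_*$, and $X,Y$ are the processes of Lemma 3.1.

**Lemma 3.3** *Under Assumption 2.6, $Y_t=Y_{T_0}Z_t/Z_{T_0}$ for $t\ge T_0$. The law of $Y_T$ has no atoms and charges every open interval of $(0,\infty)$.*

*Proof* Let $\mathcal H$ be generated by $\mathcal F_{T_0}$ and the increments after $T_0$ of the Brownian motion $\int\mathbf e\,dW$ in the first case, or of $W$ in the second. Then $Z_T/Z_{T_0}$ is $\mathcal H$-measurable. By martingale representation, any bounded $\mathcal H$-measurable $f$ is the terminal value of a bounded wealth process on $[T_0,T]$ starting from $\mathbb E[fZ_T/Z_{T_0}|\mathcal F_{T_0}]$. That process is a $\mathbb Q$-martingale, whence $\mathbb E[Y_T|\mathcal H]=Y_{T_0}Z_T/Z_{T_0}$. The right side lies in $\mathcal Y(y)$ and is optimal by Jensen's inequality. By uniqueness it equals $Y_T$.

Fix $z>0$ and put $V:=\log(Y/z)$. For $t\ge T_0$,

$$V_T=V_t-\int_t^T\theta\,dW-\frac12\int_t^T|\theta|^2du .$$

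For $t$ close to $T$ this gives

$$\mathbb E[V_T^2|\mathcal F_t]\ge c(V_t^2+T-t),\qquad\mathbb E[V_T^4|\mathcal F_t]\le C(V_t^2+T-t)^2.$$

By the Cauchy–Schwarz inequality $\mathbb P(V_T\ne0|\mathcal F_t)\ge c$. Letting $t\uparrow T$ shows that $V_T\neq0$ almost surely.

Finally, make the equivalent change of measure which gives $W$ the drift $V_t\theta_u/((T-t)|\theta_u|^2)$ for $u\in(t,T)$. This cancels the term $V_t$, so $V_T$ has second moment at most $C(T-t)$ under the new measure. As $t$ is arbitrary, every neighbourhood of $z$ is charged. ∎

Lemma 3.3 and (2.5) prove the last sentence of Theorem 2.7 (ii). Indeed, there are only countably many endpoints $z_\pm$, so the events $\{X_*\text{ is a kink}\}$ and $\{Y_*\in G\}$ agree almost surely.

## 4 Absorbing Small Risks

Put $p:=\mathbb E_{\mathbb Q}[B]$ and $B_t:=\mathbb E_{\mathbb Q}[B|\mathcal F_t]$. If $Y'$ is any martingale of the form (3.1), Fenchel's inequality gives, for every $\pi$,

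$$u(x-\pi;\varepsilon B)\le\mathbb E[\tilde U(Y_T')]+y(x-\pi)+\varepsilon\mathbb E[Y'_TB].\tag{4.1}$$

Taking $Y'=Y$ shows that $\Pi(\varepsilon)\ge0$, and that the utility loss

$$L(\varepsilon):=\sup_{0\le\zeta\le1}\big\{u(x)+y\varepsilon\zeta-u(x-\varepsilon p+\varepsilon\zeta;\varepsilon B)\big\}$$

is nonnegative. Choosing $\zeta=L(\varepsilon)/(y\varepsilon)$ shows that

$$\Pi(\varepsilon)\le L(\varepsilon)/y\qquad\text{whenever }L(\varepsilon)\le y\varepsilon.\tag{4.2}$$

All estimates in this section are uniform in $\zeta\in[0,1]$.

### 4.1 Perturbing the Optimal Wealth

Fix $\kappa\in(0,\frac12)$ and put $\delta:=\varepsilon^{\kappa/2}$. Define

$$g^+:=Y_T-D^+U((1+\delta)X_T),\qquad g^-:=D^-U((1-\delta)X_T)-Y_T,$$

and $g(v):=g^+v^++g^-v^-$ for $v\in\mathbb R$. Then

$$0\le g^\pm\le C\min\{Y_T,\ 1+\delta Y_T\}.\tag{4.3}$$

The bound by $CY_T$ comes from (2.1). If $X_T$ is near zero, bounded relative risk aversion gives $g^\pm\le C\delta Y_T$, and otherwise $Y_T$ is bounded. The random function $g$ is sublinear, and by concavity

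$$U(X_T+v)\ge U(X_T)+Y_Tv-g(v)\qquad\text{for }|v|\le\delta X_T.\tag{4.4}$$

**Lemma 4.1** *Let $\Delta_t$ be the sum of $\varepsilon\zeta+\varepsilon(B_t-p)$ and a gains process. Let $\rho:=\inf\{t\le T:|\Delta_t|\ge\delta^2\text{ or }X_t\le\delta\}$, with $\inf\emptyset=\infty$. Then*

$$u(x)+y\varepsilon\zeta-u(x-\varepsilon p+\varepsilon\zeta;\varepsilon B)\le\mathbb E[g(\Delta_T)]+C\,\mathbb E_{\mathbb Q}\big[(\varepsilon+|\Delta_\rho|)\mathbf 1_{\{\rho\le T\}}\big].$$

*Proof* Until $\rho$, follow the wealth process $X_t+\Delta_t-\varepsilon B_t$. It starts at $x-\varepsilon p+\varepsilon\zeta$ and is positive up to $\rho$. On $\{\rho=\infty\}$ the final position, including the claim, is $X_T+\Delta_T$, and (4.4) applies.

On $\{\rho\le T\}$, put $\varepsilon\|B\|_\infty$ in the bond at time $\rho$ and invest the rest in $X$. With $\ell:=|\Delta_\rho|+2\varepsilon\|B\|_\infty$ we have $\ell\le X_\rho/2$, and the final position is at least $X_T(1-\ell/X_\rho)$. By (2.1) its utility is at least $U(X_T)-C\ell X_TY_T/X_\rho$. Given $\mathcal F_\rho$, the subtracted term has mean $C\ell Y_\rho$.

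Lastly, $\Delta$ stopped at $\rho$ is a bounded $\mathbb Q$-martingale, so

$$\mathbb E[Y_T\Delta_T\mathbf 1_{\{\rho=\infty\}}]=y\varepsilon\zeta-y\,\mathbb E_{\mathbb Q}[\Delta_\rho\mathbf 1_{\{\rho\le T\}}].$$

Adding the contributions of the two events proves the lemma. ∎

### 4.2 Risk Revealed before the Last Moments

By the Kunita–Watanabe decomposition under $\mathbb Q$, the martingale $B_t-p$ is the sum of a gains process and a $\mathbb Q$-martingale $N$ orthogonal to $\hat W$, with $N_0=0$. Let $\|\cdot\|_q$ denote the norm of $L^q(\mathbb Q)$. By (3.2) and Hölder's inequality we may fix $q\ge4$ such that $\mathbb E|\xi|\le C\|\xi\|_q$ for all random variables $\xi$. Put

$$\omega(\tau):=\|N_T-N_{(T-\tau)^+}\|_q .$$

With $t=(T-\tau)^+$, the Burkholder–Davis–Gundy inequalities give

$$\omega(\tau)\le C\|B-B_t\|_q\le2C\,\|B-\mathbb E[B|\mathcal F_t]\|_q .$$

So $\omega$ is bounded and $\omega(0+)=0$. Since $Y_T\in L^{1+b}$, we also obtain

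$$\omega(\tau)\le C\sqrt\tau\qquad\text{if }B\text{ is regular}.\tag{4.5}$$

The next result disposes of all the unhedgeable risk revealed before time $T-\sigma/\Lambda$. The process $\Delta^1$ allows for further trading, which we use in Section 5.

**Proposition 4.2** *Fix $\sigma>0$ and put $\tau:=\sigma/\Lambda$. For each $\varepsilon$ let $\Delta^1$ be a gains process with $|\Delta^1|\le\delta^2/2$. Let $F$ be the event that, for some $t$, both $\Delta_t^1\neq0$ and $X_t\le\delta$. Then*

$$L(\varepsilon)\le\mathbb E\big[g\big(\varepsilon(N_T-N_{T-\tau})+\Delta^1_T\big)\big]+C\,\mathbb Q(F)+C\varepsilon\sum_{j\ge0}\omega(4^{j+1}\tau)\,e^{-c2^j\sqrt\sigma}+o\Big(\frac\varepsilon{\sqrt\Lambda}\Big),\tag{4.6}$$

*where $c$ and $C$ do not depend on $\sigma$.*

*Proof* Put $\eta:=b\kappa/8$ and $t_j:=(T-4^j\tau)^+$. Let $J$ be the first index with $t_J=0$, so that $J=O(\log\Lambda)$. Put $\zeta_j:=N_{t_j}-N_{t_{j+1}}$ for $j<J$ and $\zeta_J:=\zeta$. Then $\zeta_j$ is $\mathcal F_{t_j}$-measurable, and $\|\zeta_j\|_q\le\omega(4^{j+1}\tau)$ for $j<J$.

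At time $t_j$ we invest the amount $\varepsilon\zeta_j$ in $R^j:=R^{t_j,\lambda_j}$, where $\lambda_j^2(T-t_j)=\eta\Lambda$. That is, we set

$$\Delta^0_t:=\varepsilon\zeta+\varepsilon N_t+\varepsilon\sum_{j=0}^J\zeta_j(R^j_t-1),\qquad\Gamma:=\varepsilon\sum_{j=0}^J\zeta_jR^j_T .$$

Then $\Delta^0$ is a $\mathbb Q$-martingale and $\Delta_T^0=\Gamma+\varepsilon(N_T-N_{T-\tau})$. Since $\mathbb E_{\mathbb Q}[(R_T^j)^4|\mathcal F_{t_j}]=\varepsilon^{-6\eta}$, Doob's inequality gives

$$\|\Gamma\|_4+\big\|\sup_t|\Delta^0_t|\big\|_4\le C(J+1)\,\varepsilon^{1-3\eta/2}\le\varepsilon^{1-2\eta}.\tag{4.7}$$

Under $\mathbb P$ the variable $\Gamma$ is much smaller. By (3.3),

$$\mathbb E|\Gamma|\le\varepsilon e^{-c\sqrt\Lambda}+C\varepsilon\sum_{j\ge0}\omega(4^{j+1}\tau)\,e^{-c2^j\sqrt\sigma}.$$

By (4.3) and (4.7), $\mathbb E[g(\Gamma)]\le C\mathbb E|\Gamma|+C\varepsilon^{1+\kappa/4}$.

Apply Lemma 4.1 to $\Delta:=\Delta^0+\Delta^1$. As $g$ is sublinear, it only remains to bound the stopping term. Let $F_0:=\{\sup_t|\Delta_t^0|\ge\delta^2/2\}$. By (4.7),

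$$\mathbb Q(F_0)\le C\varepsilon^{4(1-2\eta-\kappa)}\le C\varepsilon^{3/2}.$$

On $\{\rho\le T\}\setminus F_0$ we have $X_\rho\le\delta$. The maximal inequality for the $\mathbb Q$-submartingale $X^{-b}$ now gives $\mathbb Q(\rho\le T)\le C\varepsilon^{b\kappa/2}=C\varepsilon^{4\eta}$. By Hölder's inequality and (4.7),

$$\mathbb E_{\mathbb Q}\big[(\varepsilon+|\Delta^0_\rho|)\mathbf 1_{\{\rho\le T\}}\big]\le C\varepsilon^{1-2\eta}\varepsilon^{3\eta}=C\varepsilon^{1+\eta}.$$

Finally $\mathbb E_{\mathbb Q}[|\Delta^1_\rho|\mathbf 1_{\{\rho\le T\}}]\le\mathbb Q(F_0)+\mathbb Q(F)$. ∎

*Proof of Theorem 2.4 (ii) and of the last inequality in Theorem 2.7 (i)* Take $\kappa=\frac14$, $\sigma=1$ and $\Delta^1=0$. By (4.3) the first term in (4.6) is at most $C\varepsilon\,\omega(1/\Lambda)$. Dominated convergence in the sum gives $L(\varepsilon)=o(\varepsilon)$. If $B$ is regular, (4.5) gives $L(\varepsilon)=O(\varepsilon/\sqrt\Lambda)$. Now use (4.2). ∎

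## 5 The Exact Coefficient

In this section $B$ is regular. If $G$ is empty then $K=0$ and $g^\pm\to0$ in $L^{1+b}(\mathbb P)$ and almost surely. Theorem 2.7 then follows from (4.3), (4.5) and (4.6) with $\Delta^1=0$, on letting $\sigma\to\infty$. So we assume that $G$ is not empty, and we fix $\sigma\ge4\sup d^2$.

### 5.1 Two Descriptions of the Limit Problem

The lower bound uses martingales which satisfy the constraint in (2.4) with room to spare. Let $s,\mu>0$. Let $(M_r)_{r\le s}$ be a bounded positive martingale in the filtration of $\beta$, with $M_0=1$ and $\mathbb E[M_s\beta_s]>0$. Put

$$O:=\Big\{z:\ \operatorname{ess\,inf}\ \inf_{r\le s}\big(d(zM_r)-\sqrt{s-r}\big)>3\mu\Big\},\qquad f(z):=z\,\mathbb E[M_s\beta_s]\,\mathbf 1_O(z).$$

The set $O$ is an open subset of $G$, so $f$ is bounded and lower semicontinuous. We consider only triples $(s,M,\mu)$ with $O\ne\emptyset$. For these $s\le\sigma$.

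**Lemma 5.1** *There is a sequence of triples $(s_n,M^n,\mu_n)$, $n\geq1$, whose functions $f_n$ satisfy $\sup_nf_n=\Phi$.*

*Proof* Each $f$ is at most $\Phi$. Conversely, let $z\in G$ and let $(s,M)$ be feasible in (2.4) with positive value. For $\lambda\in(0,1)$ put

$$s':=\lambda^2s,\qquad\beta'_r:=\lambda\beta_{r/\lambda^2},\qquad M'_r:=z+\lambda(M_{r/\lambda^2}-z).$$

As $d$ is quasiconcave on $[z_-,z_+]$, we have $d(M'_r)\ge\lambda^{-1}\sqrt{s'-r}$. Also $M'$ stays in a compact subset of $(z_-,z_+)$, so $d(M'_r)\ge c$. A convex combination of these bounds gives $d(M'_r)\ge\sqrt{s'-r}+(1-\lambda)c$.

For small $\mu$ the triple $(s',M'/z,\mu)$ therefore has $f(z)=\lambda^2\mathbb E[M_s\beta_s]$. So $\Phi$ is the supremum of all the functions $f$. By Lindelöf's theorem, a family of lower semicontinuous functions on $(0,\infty)$ has a countable subfamily with the same supremum. ∎

The upper bound uses a dual description. For $z\in G$ and $0\le r\le\sigma$ put

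$$c_r^+(z):=\big(z-z_-e^{\sqrt{\sigma-r}}\big)^+,\qquad c_r^-(z):=\big(z_+e^{-\sqrt{\sigma-r}}-z\big)^+ .$$

Both vanish at $r=0$, by the choice of $\sigma$. Let $(\mathcal G_r)$ be the filtration of $\beta$. A *plan* consists of a grid $0=r_0<\dots<r_n=\sigma$ and bounded $\mathcal G_{r_i}$-measurable variables $\xi_i$ for $i<n$. With $\xi_n:=\beta_\sigma-\sum_{i<n}\xi_i$, its cost is

$$\Psi(z):=\sum_{i=0}^n\mathbb E\big[c^+_{r_i}(z)\,\xi_i^++c_{r_i}^-(z)\,\xi_i^-\big].$$

This is bounded and continuous on $G$. A plan cancels a Brownian displacement by corrections which become dearer with time, as in the control problem of Bather and Chernoff [3].

**Lemma 5.2** *There is a sequence of plans whose costs satisfy $\inf_j\Psi_j\le\Phi$ on $G$.*

*Proof* By Lindelöf's theorem it suffices to bound the infimum over all plans at a fixed $z\in G$. On a fixed grid,

$$\Psi(z)=\max_{(m_i)}\Big(\mathbb E[m_n\beta_\sigma]+\sum_{i<n}\mathbb E[\xi_i(m_i-m_n)]\Big),$$

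where $m_i$ is $\mathcal G_{r_i}$-measurable and $-c^-_{r_i}(z)\le m_i\le c^+_{r_i}(z)$. These vectors form a convex weakly compact set in $L^2$, and the expression is affine and continuous in each argument. By the minimax theorem [17] we may minimize over $(\xi_i)_{i<n}$ first. This gives $-\infty$ unless $m_i=\mathbb E[m_n|\mathcal G_{r_i}]$ for all $i$. So the infimum of the costs on the grid is the maximum of $\mathbb E[m(\sigma)\beta_\sigma]$ over martingales $m(\cdot)$ with

$$-c_r^-(z)\le m(r)\le c_r^+(z)\tag{5.1}$$

at the grid points.

Along dyadic grids the sets of admissible $m(\sigma)$ are weakly compact and decreasing. The maxima therefore decrease to the maximum over their intersection. By continuity of paths, a martingale in the intersection satisfies (5.1) for all $r$.

Take such a martingale and put $s:=d(z)^2$. It has mean zero because $c_0^\pm(z)=0$. One of $c^\pm_{\sigma-s}(z)$ vanishes, so $m(\sigma-s)=0$. For $r\le s$, (5.1) says that

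$$z-m(\sigma-s+r)\in\big[z_-e^{\sqrt{s-r}},\ z_+e^{-\sqrt{s-r}}\big].$$

Let $\beta'_r:=\beta_{\sigma-s}-\beta_{\sigma-s+r}$, and let $M_r$ be the conditional expectation of $z-m(\sigma-s+r)$ given the path of $\beta'$. Then $(s,M)$ is feasible in (2.4) for the Brownian motion $\beta'$, and $\mathbb E[m(\sigma)\beta_\sigma]=\mathbb E[M_s\beta'_s]\le\Phi(z)$. ∎

In each of the next two subsections we choose a time unit $h$ of order $1/\Lambda$ and put $t_0:=T-\sigma h$. We write $\mathbf n:=\gamma_{t_0}/|\gamma_{t_0}|$, with a fixed unit vector where $\gamma_{t_0}=0$.

### 5.2 The Lower Bound

We prove the first inequality of Theorem 2.7 (i) by building a nearly optimal dual variable which moves inside $\partial U(X_*)$. Put $h:=1/(2\theta_+^2\Lambda)$. Fix $l\in\mathbb N$, let $\Phi_l:=\max_{n\le l}f_n$, and put $t_n:=T-s_nh$ for $1\le n\le l$.

*Step 1: the dual variable.* Let $A_n$ be the event that $n$ is the least index with $f_n(Y_{t_0})=\Phi_l(Y_{t_0})>0$ and that $|\log(Y_{t_n}/Y_{t_0})|\le\mu_n$. These events are disjoint and $A_n\in\mathcal F_{t_n}$. Realize $M^n$ on the Brownian motion

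$$\beta^n_r:=-h^{-1/2}\,\mathbf n\cdot(W^\perp_{t_n+rh}-W^\perp_{t_n}),$$

which is independent of $\mathcal F_{t_n}$. Let $\rho_n$ be the first time after $t_n$ at which $|\log(Z_t/Z_{t_n})|=\mu_n$, or $T$ if there is none. Define

$$Y'_t:=Y_{t_n}\frac{Z_t}{Z_{t_n}}M^n_{(t\wedge\rho_n-t_n)/h}\qquad\text{on }A_n,\ t\ge t_n,$$

and $Y':=Y$ otherwise. Then $Y'$ has the form (3.1). It is a martingale, since each $M^n$ is bounded and $Z$ has all moments.

*Step 2: near optimality.* On $A_n$ let $k$ be the kink with $Y_{t_n}\in\partial U(k)$. The Lipschitz property of $d$ gives

$$d(Y'_t)\ge\sqrt{(T-t)/h}+\mu_n\qquad\text{for }t_n\le t\le\rho_n.$$

Put $s:=(T-\rho_n)/h\le\sigma$. Then $Y'_T\notin\partial U(k)$ requires $s>0$ and $|\log(Z_T/Z_{\rho_n})|\ge\sqrt s+\mu_n$. The finite variation part of this logarithm is $O(h)$. Its martingale part has quadratic variation at most $\theta_+^2sh=s/(2\Lambda)$. The exponential martingale inequality therefore gives, on $A_n\cap\{s>0\}$,

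$$\mathbb P\big(Y'_T\notin\partial U(k)\,\big|\,\mathcal F_{\rho_n}\big)\le2\exp\Big(-\frac{\Lambda(\sqrt s+\mu_n/2)^2}{s}\Big)\le2\varepsilon^{1+\mu_n/\sqrt\sigma}.\tag{5.2}$$

The function $\psi(z):=\tilde U(z)-U(k)+kz$ is nonnegative and vanishes on $\partial U(k)$. On $A_n$ the variables $Y_T$ and $Y'_T$ have the same conditional mean given $\mathcal F_{t_n}$. Hence

$$\mathbb E\big[\mathbf 1_{A_n}(\tilde U(Y'_T)-\tilde U(Y_T))\big]\le\mathbb E[\mathbf 1_{A_n}\psi(Y'_T)].$$

By (2.2), each moment of $\mathbf 1_{A_n}\psi(Y'_T)$ is bounded uniformly in $\varepsilon$. Hölder's inequality and (5.2) give

$$\mathbb E[\tilde U(Y'_T)]\le\mathbb E[\tilde U(Y_T)]+O(\varepsilon^{1+c}).\tag{5.3}$$

*Step 3: the change in price.* By (4.1) and (5.3),

$$y\,\Pi(\varepsilon)\ge\varepsilon\sum_{n\le l}\mathbb E\big[\mathbf 1_{A_n}(Y_T-Y'_T)B^n\big]-O(\varepsilon^{1+c}),\qquad B^n:=B-\mathbb E[B|\mathcal F_{t_n}].$$

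Each moment of $h^{-1/2}B^n$ is bounded uniformly in $\varepsilon$. We have $Y_T-Y_{t_n}\to0$ in $L^{1+b}(\mathbb P)$, $Z_T/Z_{t_n}\to1$ in $L^2(\mathbb P)$, and $\mathbb P(\rho_n<T)\to0$. So we may replace $Y_T-Y'_T$ in each expectation by $Y_{t_n}(1-M^n_{s_n})$, with error $o(\sqrt h)$.

The integral against $W$ in $B^n$ then contributes nothing, by orthogonality. By regularity,

$$\int_{t_n}^T\gamma\,dW^\perp=-\sqrt h\,|\gamma_{t_0}|\,\beta^n_{s_n}+o(\sqrt h)\qquad\text{in }L^2(\mathbb P).$$

It follows that

$$\frac{y\,\Pi(\varepsilon)}{\varepsilon\sqrt h}\ge\sum_{n\le l}\mathbb E\big[\mathbf 1_{A_n}|\gamma_{t_0}|Y_{t_n}\big]\,\mathbb E[M^n_{s_n}\beta^n_{s_n}]-o(1)=\mathbb E\big[|\gamma_T|\,\Phi_l(Y_{t_0})\big]+o(1).$$

As $\Phi_l$ is lower semicontinuous, Fatou's lemma bounds the lower limit of the right side below by $\mathbb E[|\gamma_T|\Phi_l(Y_T)]$. Let $l\to\infty$ and use Lemma 5.1. Since $\sqrt h=1/(\theta_+\sqrt{2\Lambda})$, this completes the proof of Theorem 2.7 (i). ∎

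### 5.3 The Upper Bound

Let Assumption 2.6 hold. We turn a plan into a trading strategy. Fix $\alpha,\mu\in(0,1)$ and $l\in\mathbb N$, and put

$$\kappa:=\frac{1-\alpha}2,\qquad h:=\frac1{2\alpha^2\theta_-^2\Lambda},\qquad\beta_r:=h^{-1/2}\,\mathbf n\cdot(W^\perp_{t_0+rh}-W^\perp_{t_0}).$$

*Step 1: the remaining risk.* By Lemma 3.3, $W^\perp$ has no drift under $\mathbb Q$ after $T_0$. So $N_T-N_{t_0}$ is the projection of $B$ in $L^2(\mathbb Q)$ on the stochastic integrals against $W^\perp$ over $[t_0,T]$. We have

$$B=\mathbb E[B|\mathcal F_{t_0}]+\int_{t_0}^T\varphi\,d\hat W+\int_{t_0}^T\gamma\,dW^\perp-\int_{t_0}^T\varphi\cdot\theta\,dt,$$

and the last term is $O(h)$. Therefore

$$\big\|N_T-N_{t_0}-\sqrt h\,|\gamma_{t_0}|\,\beta_\sigma\big\|_2=o(\sqrt h).\tag{5.4}$$

*Step 2: the strategy.* By inserting zeros we may give the first $l$ plans of Lemma 5.2 a common grid $(r_i)_{i\le n}$. Put $t_i:=t_0+r_ih$ and $A:=\{d(Y_{t_0})\ge2\mu\}$. On $A$, choose the first of these plans with least cost at $Y_{t_0}$, and evaluate it on $\beta$ to obtain $\xi_0,\dots,\xi_n$. Off $A$, put $\xi_i:=0$ for $i<n$ and $\xi_n:=\beta_\sigma$.

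For $i<n$ define $\lambda_i>0$ by $\lambda_i^2(T-t_i)=2\alpha^2\Lambda$. The choice of $h$ gives

$$\lambda_i\int_{t_i}^T|\theta|\,dt\ge\lambda_i\theta_-(T-t_i)=\sqrt{\sigma-r_i}.\tag{5.5}$$

Let $R^{i,\pm}$ be the wealth process $\mathcal E(\pm\lambda_i\int\mathbf 1_{(t_i,T]}\mathbf e\,d\hat W)$, stopped at the first time $t\ge t_i$ at which it equals $\varepsilon^{-\alpha}$ or $d(Y_t)\le\mu$. Define

$$\Delta^1_t:=\varepsilon\sqrt h\,|\gamma_{t_0}|\sum_{i<n}\big[\xi_i^+(R_t^{i,+}-1)-\xi_i^-(R^{i,-}_t-1)\big].$$

This is a gains process, and $|\Delta^1|\le C\varepsilon^{2\kappa}\le\delta^2/2$. It vanishes before $t_0$ and off $A$. On $A$ we have $Y_T\le CZ_T/Z_{t_0}$, so by (2.1) each $\mathbb Q$-moment of $\mathbf 1_A/X_T$ is bounded uniformly in $\varepsilon$. The maximal inequality shows that the event $F$ of Proposition 4.2 has $\mathbb Q(F)=O(\varepsilon^2)$.

Apply that proposition with $\tau=\sigma h$. By (4.3), (4.5), (5.4) and sublinearity of $g$,

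$$\frac{L(\varepsilon)}{\varepsilon\sqrt h}\le\mathbb E\Big[|\gamma_{t_0}|\Big(g(\xi_n)+\sum_{i<n}\big(\xi_i^+g^+R^{i,+}_T+\xi_i^-g^-R^{i,-}_T\big)\Big)\Big]+\chi(\sigma)+o(1).\tag{5.6}$$

Here $\chi(\sigma):=C\sum_{j\ge0}2^j\sqrt\sigma\,e^{-c2^j\sqrt\sigma}$, with constants independent of $\sigma$, $l$ and $\mu$. Note that $\chi(\sigma)\to0$ as $\sigma\to\infty$.

*Step 3: the cost of one bet.* Let $A_i:=A\cap\{|\log(Y_{t_i}/Y_{t_0})|\le h^{1/4}\}$. We claim that, uniformly on $A_i$,

$$\mathbb E[g^\pm R_T^{i,\pm}|\mathcal F_{t_i}]\le c^\pm_{r_i}(Y_{t_0})+C\mu+o(1).\tag{5.7}$$

Let $\mathbb P^\pm$ have density $R_T^{i,\pm}$ with respect to $\mathbb Q$. The left side of (5.7) equals $\mathbb E^\pm[Y_{t_i}g^\pm/Y_T|\mathcal F_{t_i}]$. By (4.3) this integrand is bounded on $A_i$. So it suffices to bound it on an event whose conditional $\mathbb P^\pm$-probability tends to one uniformly.

Let $\varrho\le T$ be the time at which $R^{i,\pm}$ is stopped, or $T$ if it is not stopped. By Girsanov's theorem and Lemma 3.3 there is a $\mathbb P^\pm$-Brownian motion $\check W$ such that, for $t\ge t_i$,

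$$\log R^{i,\pm}_t=\tfrac12\lambda_i^2(t\wedge\varrho-t_i)\pm\lambda_i\int_{t_i}^{t\wedge\varrho}\mathbf e\,d\check W,$$

$$\log\frac{Y_t}{Y_{t_i}}=\mp\lambda_i\int_{t_i}^{t\wedge\varrho}|\theta|\,du+\Big(\frac12\int_{t_i}^t|\theta|^2du-\int_{t_i}^t\theta\,d\check W\Big).$$

In the first line the drift is at most $\alpha^2\Lambda$ and the martingale has quadratic variation at most $2\Lambda$. Since $\alpha^2<\alpha$, the level $\varepsilon^{-\alpha}$ is not reached, with conditional probability tending to one uniformly. In the same sense, the bracket in the second line is at most $h^{1/4}$ in absolute value for all $t$. We work on the event where both hold, and write $z:=Y_{t_0}$.

For the sign $+$ the drift pushes $Y$ down. Either the bet is stopped when $Y=z_-e^\mu$, or it runs until $T$ and (5.5) applies. In both cases

$$Y_T\in(z_-,z_+),\qquad Y_T\le\max\big\{z_-e^\mu,\ ze^{-\sqrt{\sigma-r_i}}\big\}+o(1).$$

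So $X_T$ is the kink belonging to $(z_-,z_+)$. By right continuity of $D^+U$, we get $g^+=Y_T-z_-+o(1)$. This is uniform, because only finitely many intervals of $G$ meet $\{d\ge2\mu\}$. Thus

$$Y_{t_i}g^+/Y_T=z(1-z_-/Y_T)+o(1)\le\max\big\{z(1-e^{-\mu}),\ z-z_-e^{\sqrt{\sigma-r_i}}\big\}+o(1).$$

For the sign $-$ the drift pushes $Y$ up. Again $Y_T\in(z_-,z_+)$, and now $Y_T\ge\min\{z_+e^{-\mu},ze^{\sqrt{\sigma-r_i}}\}-o(1)$ and $g^-=z_+-Y_T+o(1)$. Hence

$$Y_{t_i}g^-/Y_T\le\max\big\{z(e^\mu-1),\ z_+e^{-\sqrt{\sigma-r_i}}-z\big\}+o(1).$$

This proves (5.7). On $A\setminus A_i$ the left side of (5.7) is at most $CY_{t_i}$. Since $\mathbb Q(A\setminus A_i)\to0$, this event contributes $o(1)$ to (5.6).

*Step 4: the terminal correction.* As $\varepsilon\downarrow0$, almost surely,

$$g^+\to Y_T-D^+U(X_T),\qquad g^-\to D^-U(X_T)-Y_T.$$

Since $Y$ is continuous, $\mathbf 1_A(g^\pm-c^\pm_\sigma(Y_{t_0}))\to0$ almost surely, and in $L^{1+b}(\mathbb P)$ by (4.3). By Lemma 3.3, $X_T$ is almost surely not a kink on $\{d(Y_T)=0\}$. So

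$$\limsup_{\varepsilon\downarrow0}\mathbf 1_{A^c}\,g^\pm\le C\,\mathbf 1_{\{0<d(Y_T)\le2\mu\}}.$$

Each moment of $\xi_n$ is bounded uniformly in $\varepsilon$. By Hölder's inequality we may therefore replace $g(\xi_n)$ in (5.6) by

$$\mathbf 1_A\big(c^+_\sigma(Y_{t_0})\,\xi_n^++c^-_\sigma(Y_{t_0})\,\xi_n^-\big).$$

The upper limit of the error is at most $C\,\mathbb P(0<d(Y_T)\le2\mu)^{1/(1+b)}$, with $C$ independent of $\mu$.

*Step 5: conclusion.* The Brownian motion $\beta$ is independent of $\mathcal F_{t_0}$. By Steps 3 and 4, the expectation in (5.6) is at most

$$\mathbb E\Big[|\gamma_{t_0}|\,\mathbf 1_A\min_{j\le l}\Psi_j(Y_{t_0})\Big]$$

plus an error which vanishes as $\varepsilon\downarrow0$ and then $\mu\downarrow0$. The costs are bounded and continuous on $G$, so

$$\limsup_{\varepsilon\downarrow0}\frac{L(\varepsilon)}{\varepsilon\sqrt h}\le\mathbb E\Big[|\gamma_T|\,\mathbf 1_G(Y_T)\min_{j\le l}\Psi_j(Y_T)\Big]+\chi(\sigma).$$

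Let $l\to\infty$ and use Lemma 5.2, then let $\sigma\to\infty$. This gives

$$\limsup_{\varepsilon\downarrow0}\frac{\sqrt{2\Lambda}}{\varepsilon}L(\varepsilon)\le\frac{yK}{\alpha\theta_-}.$$

Letting $\alpha\uparrow1$ and using (4.2) completes the proof of Theorem 2.7 (ii). ∎

*Remark 5.3* The lower bound on $|\theta|$ cannot be dropped. Let $W$ and $W^\perp$ be one dimensional, let $\theta=\mathbf 1_{[0,T/2]}$, and let $U$ have a kink. Choose $y$ with $\mathbb E[Z_TI(yZ_T)]=x$, so that $X_*=I(yZ_T)$ is replicable and optimal. Put $B:=\sin(W^\perp_T-W^\perp_{T/2})$. For small $\mu>0$ the two variables

$$yZ_T\big(1\pm\mu B\,\mathbf 1_{\{d(yZ_T)>2\mu\}}\big)$$

are distinct, lie in $\mathcal Y(y)$ and satisfy (2.3). So both are dual optimizers. By (4.1), $\pi(\varepsilon)\le-c\varepsilon$ for each of the claims $B$ and $-B$, and first order risk aversion returns. The period without risk premium plays the part of the state with a constant stock price in the counterexample of [18].

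*Remark 5.4* Suppose that $\mathbb P(Y_*\in G)>0$ and take $l$ large in Section 5.2. By (5.3) the variables $Y'_T$ form a minimizing family for the dual problem. They do not converge to $Y_*$ in probability, because $Y'_T/Y_T$ is close to $M^n_{s_n}$ on $A_n$. Thus the dual optimizer is unique, but near optimality does not force closeness to it.

*Remark 5.5* Without Assumption 2.6 we have proved Theorem 2.4 and Theorem 2.7 (i) only. In that generality we do not claim that $K$ is positive, nor that the lower bound is attained.
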